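# Bias-Corrected Discriminant Rules from Arbitrary Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Summary.** When the training samples are few and unbalanced, a high-dimensional discriminant score can be dominated by its bias, and corrections have been derived one score at a time. This article gives one correction that applies to every two-sample statistic. It turns any permutation or rotation test of level $\alpha$ into a classifier whose errors exceed the type II error of the test by at most $(2\alpha^\gamma)^{1/2}$, where $\gamma>0$ depends on the sample sizes $n_1,n_2$ but not on the dimension. For normal classes with a common covariance matrix, $\gamma$ is explicit and asymptotic to $(1/n_1+1/n_2)/2$, and this constant is optimal. A converse shows that, for fixed sample sizes above a small minimum and any invariant set of normal alternatives, consistent classification is equivalent to consistent detection. As an application, we find the smallest samples and the weakest signals that permit diagonal and block-diagonal discriminant analysis. In the diagonal case, six training samples attain the best rate available at any fixed sample size, even if the variances differ between the classes and one class is observed only once.

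**Key words:** Bias correction; Diagonal discriminant analysis; Hypercontractivity; Large $p$ small $n$; Minimax classification; Randomization test.

## 1. Introduction

Diagonal discriminant rules are standard tools when there are many more features than samples (Dudoit, Fridlyand, and Speed, 2002; Bickel and Levina, 2004). Each feature adds a small bias to the plug-in score, and under an unbalanced design the total can overwhelm the signal. Building on Moran and Murphy (1979), Huang, Tong, and Zhao (2010) removed this bias from the diagonal linear and quadratic scores. They asked for similar results for shrinkage-based scores and for more general covariance matrices. Corrections now exist for block-diagonal scores (Pang, Tong, and Ng, 2013), regularized linear scores (Wang and Jiang, 2018), quadratic scores with nonnormal data (Aoshima and Yata, 2019), and thresholded scores (Mojiri, Khalili, and Zeinal Hamadani, 2022). Each uses the algebraic form of its own score.

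A more basic question lies behind this work. Suppose that some statistic reveals, from a handful of samples, that two classes differ. Can that evidence always be used to classify one new observation from either class? Significance alone does not imply predictive power (Lo et al., 2015), so an answer must say how much significance is needed.

Several partial links between the two problems are known. Classifiers can be used as two-sample tests (Kim et al., 2021). For particular sparse normal models with known variances, classification boundaries have been computed and have the form of detection boundaries (Ingster, Pouet, and Tsybakov, 2009; Jin, 2009); see Moryoussef and Kipnis (2026) for several classes. Gerber and Polyanskiy (2024) give a general reduction of classification to two-sample testing, but it uses a batch of unlabeled observations as one of the two samples. Bleakley and Ramdas (2026) show that one training sample per class suffices to beat chance, by a margin that can be arbitrarily small.

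We answer the question for a single unlabeled observation, an arbitrary statistic, and the given sample sizes. To our knowledge, no such result was available. Some ingredients are borrowed. Adding the new observation under a tentative label is familiar from conformal prediction (Vovk, Gammerman, and Shafer, 2005), and our normalized statistics are e-values (Vovk and Wang, 2021). Deriving a predictor from an expansion property goes back to the one-inclusion graph of Haussler, Littlestone, and Warmuth (1994). The expansion property used here is hypercontractivity.

Section 2 describes the models. Section 3 constructs the corrected scores. Section 4 bounds their prediction errors, shows that the bound is sharp, and proves the equivalence with detection. Section 5 determines the sample size requirements, and Section 6 discusses extensions and limitations.

## 2. Diagonal Models and Randomization Tests

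Let $F_1,F_2$ be the class distributions on $\mathbb R^p$, and write $\theta=(F_1,F_2)$. We observe $n_k\ge1$ independent training samples from $F_k$, with $n=n_1+n_2\ge3$, and an independent new observation $y$. The features are divided into $H$ known blocks, which are independent within each class. Blocks of size one give the diagonal model, while a single block leaves the dependence unrestricted. We consider three models, with all parameters unknown:

* **Model L.** The classes are normal with a common nonsingular covariance matrix.
* **Model Q.** The classes are normal with possibly different nonsingular covariance matrices.
* **Model N.** The distribution of each block in each class is arbitrary.

Let $X$ be the $(n+1)\times p$ matrix whose rows are the training samples and $y$, and let $X_h$ consist of its columns in block $h$. *Labeling $k$* divides the rows into two groups by adding $y$ to class $k$. We write $P_{k,\theta}$ and $E_{k,\theta}$ for probability and expectation when $y\sim F_k$. Rules may be randomized, and $e_k(\theta)$ is the $P_{k,\theta}$-probability that a rule fails to choose class $k$. The class-weighted accuracy (CWA) used by Huang et al. (2010) is $1-(e_1+e_2)/2$.

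Each model has a compact group $G$ of matrices of order $n+1$, with subgroups $G_1,G_2$.

* In model L, $G$ consists of the orthogonal matrices that fix the vector of ones. The elements of $G_k$ also fix the indicator vectors of the two groups of labeling $k$.
* In model Q, $G$ is the same, and $G_k$ consists of the elements that act within each group separately.
* In model N, $G$ consists of the permutation matrices, and $G_k$ permutes within each group.

For a statistic $u$, let $\Pi_0u(X)$ be the mean of $u(g_1X_1,\dots,g_HX_H)$ over independent uniform elements $g_h$ of $G$. Define $\Pi_ku$ in the same way with $G_k$ in place of $G$. Since $P_{k,\theta}$ is invariant under $G_k^H$,

$$E_{k,\theta}\,\Pi_ku=E_{k,\theta}\,u\qquad(u\ge0).\tag{1}$$

A *randomization test of level $\alpha$* is a statistic $\varphi$ with values in $[0,1]$ and $\Pi_0\varphi\le\alpha$. Its type II error under labeling $k$ is $\beta_k(\theta)=E_{k,\theta}(1-\varphi)$. These are the blockwise permutation tests and rotation tests (Langsrud, 2005) of $F_1=F_2$. Any statistic can be calibrated in this way, including one that involves feature selection or shrinkage. In the diagonal normal models, every level-$\alpha$ test based on the featurewise $t$-statistics is already of this type.

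## 3. Bias-Corrected Discriminant Scores

Put

$$\tau=\frac{n+1}{(n_1+1)(n_2+1)},\qquad \kappa=\frac{n-2}{n-1}\,\tau,\qquad \ell=2\log_2\frac{(n+1)^2}{n_1n_2},$$

and define

$$\gamma=\frac{\kappa}{2-\kappa}\quad\text{in model L},\qquad \gamma=\tanh(\tau/\ell)\quad\text{in model N}.\tag{2}$$

In model Q we assume $n_1,n_2\ge2$ until Section 5. There $\gamma\in(0,1)$ is the constant supplied by Lemma 1 of Appendix A, which depends only on $(n_1,n_2)$.

Call $T\ge0$ an *evidence statistic for labeling $k$* if it is $G_k^H$-invariant and $\Pi_0T\le1$. Large values indicate that the two groups differ. A test gives the evidence statistic $\Pi_k\varphi/\alpha$. Any statistic $S$ with $\Pi_0e^S<\infty$ gives $\Pi_ke^S/\Pi_0e^S$.

An evidence statistic for labeling 1 is typically large whichever class $y$ comes from, because the training samples differ in both cases. This is the bias to be removed. Let $K=\Pi_1\Pi_2\Pi_1$, fix $0<s<1$, and define the *corrected score* $D$ by

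$$f=\sum_{j=0}^\infty(sT^\gamma K)^j1,\qquad D=\log\frac{f}{\Pi_2f}.\tag{3}$$

Here $T^\gamma$ acts by multiplication, and $1$ is the constant function. Thus $f$ solves the linear equation $f=1+sT^\gamma Kf$, which contains no unknown parameter.

**THEOREM 1.** *In each of the three models, let $T$ be any evidence statistic for labeling 1. For every $p$, every block structure, and every $\theta$, the score $D$ is almost surely finite, and*

$$E_{2,\theta}\,e^{D}=1,\qquad E_{1,\theta}\big(T^\gamma e^{-D}\big)\le1/s.\tag{4}$$

Appendix A contains the proof. The first identity is also satisfied by the true log likelihood ratio when $F_1\ll F_2$, and it prevents $D$ from being large under class 2. The second says that under class 1 the score retains a fraction $\gamma$ of $\log T$.

We take $s=1/2$ below. The construction can also be made additive. If $T=\prod_hT_h(X_h)$ is a product of blockwise evidence statistics, apply (3) to each block with $s=2^{-1/H}$ and add the scores. By independence, the sum satisfies (4) with $1/s=2$. In model N this takes one linear system of order $\binom{n+1}{n_1+1}$ per block, so for a fixed design the cost is linear in $H$.

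## 4. Prediction Accuracy

### 4.1 *From Significance to Accuracy*

**THEOREM 2.** *Statements (i) and (ii) hold in each of the three models, for every $p$, every block structure, and every $\theta$.*

*(i) Let $\varphi$ be a randomization test of level $\alpha>0$, and let $D$ be the corrected score of $\Pi_1\varphi/\alpha$. The rule that chooses class 1 exactly when $e^D>(2\alpha^\gamma)^{-1/2}$ satisfies*

$$e_1(\theta)\le\beta_1(\theta)+(2\alpha^\gamma)^{1/2},\qquad e_2(\theta)\le(2\alpha^\gamma)^{1/2}.$$

*(ii) Let $T_k$ be an evidence statistic for labeling $k$, with corrected score $D_k$; for $k=2$ the classes are exchanged in (3). The rule that chooses the class with the larger score satisfies*

$$e_k(\theta)\le\inf_{t>0}\big\{P_{k,\theta}(T_k<t)+(2t^{-\gamma})^{1/2}\big\},\qquad k=1,2.$$

*(iii) The exponent in model L is asymptotically optimal. Let $\gamma^*$ be the supremum of the numbers $\gamma'$ with the following property. For some $C=C(n_1,n_2,\gamma')$, every level-$\alpha$ randomization test in the diagonal model, for any $\alpha$ and $p$, admits a rule with $e_1+e_2\le\beta_1+C\alpha^{\gamma'/2}$ at all $\theta$. Then $\gamma^*/\gamma\to1$ as $\min(n_1,n_2)\to\infty$.*

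The proof is in Appendix B. With $m=n_1n_2/n$, the exponent $\gamma/2$ in model L is asymptotic to $1/(4m)$. A significance level $\alpha$ therefore yields a classification error of about $\alpha^{1/(4m)}$, and the constant 4 cannot be lowered.

For example, $n_1=4$ and $n_2=20$ give $\gamma\approx0.1285$. A test of level $10^{-23}$, which corresponds to a global $z$-statistic of about 10, then gives $e_2<0.05$ and $e_1<\beta_1+0.05$ in every dimension.

### 4.2 *Equivalence of Classification and Detection*

Consider model L or Q, with blocks of size at most $q$. Let $\mathcal A$ be the group that acts on each block by a translation and a lower triangular matrix with positive diagonal. For $q=1$, it changes the origin and the unit of each feature. Let $\Theta$ be any $\mathcal A$-invariant set of parameters. In the diagonal model L, for example, $\Theta$ may impose any constraint on the vector of standardized mean differences. Define

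$$R(\Theta)=\inf_{\text{rules}}\Big(\sup_\Theta e_1+\sup_\Theta e_2\Big),\qquad R_0(\Theta)=\min_{k=1,2}\ \inf_\varphi\Big(\sup_{F_1=F_2}E\varphi+\sup_\Theta\beta_k\Big),$$

where the infima run over all rules and all tests. Along a sequence of problems, the CWA can tend to one uniformly if and only if $R\to0$. The quantity $R_0$ is the minimax risk of two-sample testing with sample sizes $(n_1+1,n_2)$ or $(n_1,n_2+1)$, whichever risk is smaller.

**THEOREM 3.** *Assume that $n\ge q+2$ in model L, or that $n_1,n_2\ge q+2$ in model Q. For every invariant $\Theta$ and every $0<\lambda<1$,*

$$R\le4R_0^{\gamma/2},\qquad R_0\le2(4R)^{\lambda/2}+\lambda\log4.$$

*Hence, for fixed $(n_1,n_2)$ and any sequence of invariant sets $\Theta_p$, we have $R(\Theta_p)\to0$ if and only if $R_0(\Theta_p)\to0$.*

Appendix C gives the proof. No sparsity, convexity, or exchangeability of the features is assumed. In particular, whenever the training data alone reveal consistently that the classes differ, a new observation can be classified consistently.

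## 5. Sample Size Requirements

The corrected quadratic rule of Huang et al. (2010) needs four samples in each class. With blocks of size $q$, the same approach needs $n_k\ge q+3$, since otherwise the inverse sample covariance matrix has no mean. We now determine what an arbitrary rule needs.

Let all blocks have size $q$. Measure the signal by the Bhattacharyya distance $B(\theta)=-\log\int(dF_1\,dF_2)^{1/2}$, and put $\Theta(\delta)=\{\theta:B(\theta)\ge\delta\}$. The Bayes error with equal priors lies between $e^{-2B}/4$ and $e^{-B}/2$. In model L, $8B$ is the squared Mahalanobis distance.

Take $n_1\le n_2$. Call the design *feasible* if

$$n\ge q+1\ \text{ in model L},\qquad n_1\ge q\ \text{ and }\ n_2\ge q+1\ \text{ in model Q}.$$

With $\nu=n-q$, define

$$\delta_H=\begin{cases}H^{2/\nu},&1\le\nu\le3,\\ (H\log H)^{1/2},&\nu=4,\\ H^{1/2},&\nu\ge5.\end{cases}$$

**THEOREM 4.** *In model L or Q, fix $q$ and $1\le n_1\le n_2$ with $n\ge3$. Let $H\to\infty$, and let $\delta$ depend on $H$.*

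*(i) If the design is not feasible, then $R\{\Theta(\delta)\}\to1$, however fast $\delta$ grows.*

*(ii) If it is feasible, then $R\{\Theta(\delta)\}\to0$ when $\delta/\delta_H\to\infty$, and $R\{\Theta(\delta)\}\to1$ when $\delta/\delta_H\to0$.*

The proof is in Appendix D. The value $R=1$ is that of random guessing. In the diagonal case every design with $n\ge3$ is feasible, and both models have the following critical signal strengths.

| $n_1+n_2$ | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|
| Critical $B$ | $p$ | $p^{2/3}$ | $(p\log p)^{1/2}$ | $p^{1/2}$ |

Only the total sample size enters the rate. In particular, model Q attains the rate $p^{1/2}$ with $(n_1,n_2)=(1,5)$, although the minority class then has no sample variances.

## 6. Discussion

The correction (3) separates the search for a sensitive statistic from the removal of its bias. Power results for a two-sample randomization test thereby become accuracy guarantees for a classifier, for unbalanced designs and for any known block structure.

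More than two classes can be handled in pairs. Apply Theorem 2(i) to each ordered pair $(k,l)$, with $k$ in the role of class 1, and discard $l$ when that rule chooses $k$. Let $\beta_{kl}$ and $\varepsilon_{kl}$ be the corresponding values of $\beta_1$ and $(2\alpha^\gamma)^{1/2}$. By the union bound, the true class $k$ is the only survivor except with probability at most $\sum_{l\ne k}(\beta_{kl}+\varepsilon_{kl}+\varepsilon_{lk})$.

Some limitations remain. The exponent in model Q is not explicit, and the converse in Theorem 3 is proved only for normal models. The exponent in model L is optimal over all tests, but a particular test may admit a better conversion. Finally, (3) can be expensive to evaluate for nonadditive statistics, and we have not studied its numerical performance.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6,** 170–176.

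Aoshima, M. and Yata, K. (2019). High-dimensional quadratic classifiers in non-sparse settings. *Methodology and Computing in Applied Probability* **21,** 663–682.

Beckner, W. (1993). Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Annals of Mathematics* **138,** 213–242.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, "naive Bayes," and some alternatives when there are many more variables than observations. *Bernoulli* **10,** 989–1010.

Bleakley, K. and Ramdas, A. (2026). Extreme classification: Beating chance with one training example from each class. arXiv:2609.20897.

Bondar, J. V. and Milnes, P. (1981). Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **57,** 103–128.

Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability* **6,** 695–750.

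Dudoit, S., Fridlyand, J., and Speed, T. P. (2002). Comparison of discrimination methods for the classification of tumors using gene expression data. *Journal of the American Statistical Association* **97,** 77–87.

Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory* **70**; arXiv:2211.01126.

Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation* **115,** 248–292.

Huang, S., Tong, T., and Zhao, H. (2010). Bias-corrected diagonal discriminant rules for high-dimensional classification. *Biometrics* **66,** 1096–1106.

Ingster, Y. I., Pouet, C., and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. *Philosophical Transactions of the Royal Society A* **367,** 4427–4448.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. New York: Springer.

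Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. *Proceedings of the National Academy of Sciences* **106,** 8859–8864.

Kim, I., Ramdas, A., Singh, A., and Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. *Annals of Statistics* **49,** 411–434.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *University of California Publications in Statistics* **2,** 125–141.

Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing* **15,** 53–60.

Lee, T.-Y. and Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. *Annals of Probability* **26,** 1855–1873.

Lieb, E. H. (1983). Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Annals of Mathematics* **118,** 349–374.

Lo, A., Chernoff, H., Zheng, T., and Lo, S.-H. (2015). Why significant variables aren't automatically good predictors. *Proceedings of the National Academy of Sciences* **112,** 13892–13897.

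Mojiri, A., Khalili, A., and Zeinal Hamadani, A. (2022). New hard-thresholding rules based on data splitting in high-dimensional imbalanced classification. *Electronic Journal of Statistics* **16,** 814–861.

Moran, M. A. and Murphy, B. J. (1979). A closer look at two alternative methods of statistical discrimination. *Applied Statistics* **28,** 223–232.

Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: Fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

Pang, H., Tong, T., and Ng, M. (2013). Block-diagonal discriminant analysis and its bias-corrected rules. *Statistical Applications in Genetics and Molecular Biology* **12,** 347–359.

Prékopa, A. (1971). Logarithmic concave measures with application to stochastic programming. *Acta Scientiarum Mathematicarum* **32,** 301–316.

Ricci, F. and Stein, E. M. (1988). Harmonic analysis on nilpotent groups and singular integrals. II. *Journal of Functional Analysis* **78,** 56–84.

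Salez, J. (2021). A sharp log-Sobolev inequality for the multislice. *Annales Henri Lebesgue* **4,** 1143–1161; arXiv:2004.05833.

Simon, B. and Høegh-Krohn, R. (1972). Hypercontractive semigroups and two dimensional self-coupled Bose fields. *Journal of Functional Analysis* **9,** 121–180.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. New York: Springer.

Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. *Annals of Statistics* **49,** 1736–1754.

Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. *Electronic Journal of Statistics* **12,** 2709–2742.

## Appendix A

### *Proof of Theorem 1*

Fix $X$, and regard a statistic $u$ as the function $g\mapsto u(gX)$ on $G^H$ with its Haar probability measure. Then $\Pi_1,\Pi_2$ are orthogonal projections, and $\Pi_0u(X)=\int u$.

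Put $r=2/(1+\gamma)$ and $w=T^{\gamma/2}$, so that $\|w\|_2\le\|w\|_{2/\gamma}\le1$. By Lemma 1 below and Hölder's inequality,

$$\|\Pi_2\Pi_1(wu)\|_2\le\|wu\|_r\le\|u\|_2.$$

The operator $Au=wK(wu)$ is this contraction followed by its adjoint, so $\|A\|\le1$. Since $K1=1$,

$$\int(T^\gamma K)^j1=\langle w,A^{j-1}w\rangle\le1\qquad(j\ge1).$$

Hence $\Pi_0f\le1/(1-s)$ for every $X$.

In model N, $f$ is therefore finite everywhere. In the normal models, the standard normal law of $X$ is $G^H$-invariant, so $f$ and $\Pi_2f$ are integrable under it. They are thus finite almost surely under every $P_{k,\theta}$. Both are at least one, so $D$ is finite.

The function $f$ is $G_1^H$-invariant and satisfies $f=1+sT^\gamma\Pi_1\Pi_2f$. Consequently, almost surely,

$$\Pi_2e^D=1,\qquad \Pi_1(T^\gamma e^{-D})=\frac{T^\gamma\,\Pi_1\Pi_2f}{f}\le\frac1s.\tag{A1}$$

Taking expectations and using (1) proves the theorem. ∎

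**LEMMA 1.** *Let $\gamma$ be as in (2) and $r=2/(1+\gamma)$. In models L and N, for every $H$ and every $u\in L^r(G^H)$,*

$$\|\Pi_2\Pi_1u\|_2\le\|u\|_r,$$

*and likewise with the classes exchanged. In model Q with $n_1,n_2\ge2$, the same holds for some $\gamma=\gamma(n_1,n_2)\in(0,1)$.*

*Proof.* Since $r\le2$, Minkowski's integral inequality shows that the bound passes to tensor products. It suffices to treat $H=1$. By symmetry we treat one order of the classes; in model Q we then take the smaller of the two exponents.

**Model L.** Identify $G$ with the orthogonal group of the $n$-dimensional space of contrasts. Then $G_k$ is the stabilizer of the unit vector $v_k$ obtained by centering and normalizing the indicator of the first group under labeling $k$. Direct calculation gives

$$\rho^2:=\langle v_1,v_2\rangle^2=\frac{n_1n_2}{(n_1+1)(n_2+1)}=1-\tau.$$

As $n\ge3$, we have $\tau\le2/3$.

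The function $\Pi_1u(g)$ depends only on $g^{-1}v_1$, a point of the sphere $S^d$ with $d=n-1$. Expand it as $\sum_jY_j$ in spherical harmonics. Applying $\Pi_2$ averages it over the points whose inner product with $g^{-1}v_2$ is $\rho$. By the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials, this multiplies $Y_j$ by

$$c_j=E\{\rho+i(1-\rho^2)^{1/2}\zeta\}^j,$$

where $\zeta$ is one coordinate of a uniform point of $S^{d-1}$. Put $W=1-\zeta^2\sim\mathrm{Beta}\{(d-1)/2,1/2\}$. Jensen's inequality gives

$$c_j^2\le E(1-\tau W)^j.\tag{A2}$$

We use the sharp Hardy–Littlewood–Sobolev inequality of Lieb (1983) in the form given by Beckner (1993). For $1<r<2$, $a=d(1-1/r)$, and normalized measure on $S^d$, it states that

$$\sum_j\frac{(a)_j}{(d/r)_j}\|Y_j\|_2^2\le\Big\|\sum_jY_j\Big\|_r^2,\tag{A3}$$

where $(a)_j$ is the rising factorial. Put $b=d/r-a=d\gamma$. The coefficient in (A3) equals $E(1-Z)^j$ with $Z\sim\mathrm{Beta}(b,a)$. By (A2), it remains to prove $E\psi(\tau W)\le E\psi(Z)$ for continuous convex $\psi$ on $[0,1]$.

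Both $\tau W$ and $Z$ have mean $\kappa$. Moreover,

$$b=\frac{\tau(d-1)}{2-\kappa}\le\frac{d-1}2,\qquad a=\frac{d-b}2\ge\frac12.$$

On $(0,\tau)$, the logarithm of the density ratio of $\tau W$ to $Z$ therefore has derivative

$$\frac{(d-1)/2-b}{x}+\frac1{2(\tau-x)}+\frac{a-1}{1-x}>0.$$

On $(\tau,1)$ the ratio is zero. So the density of $\tau W$ minus that of $Z$ is nonnegative on some interval $(x_0,\tau)$ and nonpositive outside it.

Subtract from $\psi$ the affine function that agrees with it at $x_0$ and $\tau$. This leaves $E\psi(\tau W)-E\psi(Z)$ unchanged, because the means agree. The remainder is nonpositive on the interval and nonnegative outside it. Hence $E\psi(\tau W)\le E\psi(Z)$.

For later use, note that (A2), and thus the conclusion, holds for the stabilizers of any two unit vectors with $1-\rho^2\ge\tau$.

**Model N.** Here $\Pi_1u$ is a function of an $(n_1+1)$-subset of the $n+1$ rows. On such functions, $K$ deletes a uniform element and then adds a uniform element from outside the reduced set. Each exchange has probability $1/\{(n_1+1)(n_2+1)\}$. Thus $K=I-\tau\mathcal L$, where $-\mathcal L$ generates the walk that performs each transposition at rate $1/(n+1)$.

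Lee and Yau (1998, Theorem 5) proved a logarithmic Sobolev inequality for this walk. In the present normalization, used by Salez (2021), it reads

$$\mathrm{Ent}(v^2)\le2\log_2\frac{(n+1)^2}{(n_1+1)n_2}\,\langle v,\mathcal Lv\rangle\le\ell\,\langle v,\mathcal Lv\rangle.$$

By Diaconis and Saloff-Coste (1996, Theorem 3.5) and duality, this implies $\|e^{-t\mathcal L}v\|_2\le\|v\|_r$ when $r-1=e^{-4t/\ell}$. Our $r$ corresponds to $t=\tau/2$. Since $1-x\le e^{-x}$, we obtain, with $v=\Pi_1u$,

$$\|\Pi_2v\|_2^2=\langle v,Kv\rangle\le\|e^{-\tau\mathcal L/2}v\|_2^2\le\|u\|_r^2.$$

**Model Q.** We combine smoothing by analytic maps, as in Ricci and Stein (1988), with a spectral gap argument, as in Simon and Høegh-Krohn (1972).

Let $V_k\ne\{0\}$ be the space of contrasts among the training rows of class $k$. Let $u_k$ be the unit contrast between $y$ and the training mean of class $k$. The contrast space is the orthogonal sum $V_1\oplus V_2\oplus\mathrm{span}(u_1,u_2)$, with $\langle u_1,u_2\rangle=\rho\in(0,1)$, and

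$$G_1=O(V_1\oplus\mathbb Ru_1)\times O(V_2),\qquad G_2=O(V_1)\times O(V_2\oplus\mathbb Ru_2).$$

Write $a\wedge b=ab^T-ba^T$. For unit vectors $a\in V_1$ and $b\in V_2$,

$$[a\wedge u_1,b\wedge u_2]=-\rho\,a\wedge b,\qquad[a\wedge u_1,a\wedge b]=b\wedge u_1,$$
$$[b\wedge u_2,b\wedge a]=a\wedge u_2,\qquad[a\wedge u_1,a\wedge u_2]=u_2\wedge u_1.$$

The two Lie algebras therefore generate $\mathfrak{so}(n)$, and the identity components $G_1^0,G_2^0$ generate $SO(n)$.

It follows that, for some $j$, the multiplication map $\Psi$ on $G_1^0\times G_2^0\times\dots\times G_1^0$, with $2j+1$ factors, has an image of positive measure. By Sard's theorem its normal Jacobian $J$ is not identically zero. The domain is compact and connected and $J^2$ is analytic, so the Łojasiewicz sublevel estimate gives $\mathrm{vol}(J<t)\le Ct^c$ for some $c>0$. The fibers of $\Psi$ are algebraic sets of bounded degree, so by Crofton's formula their regular parts have uniformly bounded volume. The coarea formula now gives, for every Borel set $S\subset SO(n)$,

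$$\mathrm{vol}\{\Psi^{-1}(S)\}\le Ct^c+C\,\mathrm{vol}(S)/t.$$

Optimizing in $t$ bounds this by $C\,\mathrm{vol}(S)^{c/(1+c)}$. The image of Haar measure under $\Psi$ therefore has a density in $L^{1+\eta}$ for some $\eta>0$.

The reflections along fixed $a\in V_1$ and $b\in V_2$ generate a group of order four. It lies in both $G_k$, normalizes both $G_k^0$, and meets each component once. Hence $K^j$ is also convolution with a density in $L^{1+\eta}$. By Young's inequality, a higher power of $K$ is convolution with an $L^2$ density. That power is compact on $L^2$ and bounded from $L^2$ to $L^\infty$.

The operator $K$ is a positive semidefinite contraction. Its fixed functions are constant, because $G_1$ and $G_2$ generate $G$. So for some integer $L\ge1$, we have $\|K^Lv\|_\infty\le\|v\|_2/2$ for all $v$ of mean zero. For real $v$, a real constant $c$, and $z=\|K^Lv\|_\infty$,

$$\|K^L(c+v)\|_4^4\le c^4+6c^2z^2+4|c|z^3+z^4\le c^4+8c^2z^2+3z^4\le\|c+v\|_2^4.$$

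Thus $K^L$ is a contraction from $L^2$ to $L^4$. This includes complex functions, since $K$ preserves positivity.

Imaginary powers of $K$ are contractions on $L^2$. Stein's interpolation theorem therefore shows that $K^{1/2}$ is a contraction from $L^2$ to $L^{r'}$, where $1/r'=1/2-1/(8L)$. By duality, $\|\Pi_2\Pi_1u\|_2=\|K^{1/2}u\|_2\le\|u\|_r$ with $\gamma=1/(4L)$. ∎

## Appendix B

### *Proof of Theorem 2*

(i) Put $t=(2\alpha^\gamma)^{-1/2}$. Markov's inequality and (4) give $e_2\le1/t$. Since $0\le\Pi_1\varphi\le1$ and $\gamma<1$, we have $\Pi_1\varphi\le\alpha^\gamma T^\gamma$. Hence

$$1\{e^D\le t\}\le1-\Pi_1\varphi+t\alpha^\gamma T^\gamma e^{-D}.$$

By (1) and (4), $e_1\le\beta_1+2t\alpha^\gamma$, as claimed.

(ii) On the event $\{D_2\ge D_1,\ T_1\ge t\}$, we have $t^{-\gamma/2}(T_1^\gamma e^{-D_1})^{1/2}e^{D_2/2}\ge1$. By (4) and the Cauchy–Schwarz inequality, this event has $P_{1,\theta}$-probability at most $(2t^{-\gamma})^{1/2}$. The other class is symmetric.

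(iii) Part (i) gives $\gamma^*\ge\gamma$. For the reverse bound, give every feature variance one and mean difference $t/\sqrt p$. The Mahalanobis distance is $t$, so every rule has $e_1+e_2\ge2\Phi(-t/2)$.

Let $z_i$ be the centered $i$th column of $X$, let $v_1$ be as in Appendix A, and put

$$S=(n/p)^{1/2}\sum_{i=1}^p\langle v_1,z_i\rangle/|z_i|.$$

Under rotation the vectors $z_i/|z_i|$ are independent and uniform. The randomization law of $S$ is thus free of $X$, and it tends to $N(0,1)$ as $p\to\infty$.

Under $P_{1,\theta}$, $z_i$ is normal on the contrast space with identity covariance and mean $t(m_1/p)^{1/2}v_1$, where $m_1=(n_1+1)n_2/(n+1)$. If $z\sim N(xv_1,I)$, the derivative of $E(\langle v_1,z\rangle/|z|)$ at $x=0$ is $E\chi_n/n$. The central limit theorem then gives $S\to N(\lambda t,1)$ in distribution, where $\lambda=(m_1/n)^{1/2}E\chi_n$.

Suppose that $\lambda>1$, and reject when $S>(\lambda-1)t$. If $\gamma'$ has the stated property, letting $p\to\infty$ yields

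$$2\Phi(-t/2)\le\Phi(-t)+C\,\Phi\{-(\lambda-1)t\}^{\gamma'/2}.$$

Letting $t\to\infty$ gives $\gamma'\le1/\{2(\lambda-1)^2\}$. As $\min(n_1,n_2)\to\infty$, we have $\lambda^2\sim1/\tau\to\infty$ and $\gamma\sim\tau/2$. ∎

## Appendix C

### *Proof of Theorem 3*

The group $\mathcal A$ is solvable, hence amenable. The Hunt–Stein theorem (Bondar and Milnes, 1981) replaces any test by an invariant one whose rejection probability at each distribution lies between the infimum and the supremum of the original over the orbit. A rule is a test between the two labelings. So both $R$ and $R_0$ can be computed over invariant procedures.

Consider one block, and write $q$ for its size. Write its rows as $x_i=\bar x+U^Tz_i$, where $U$ is the upper triangular Cholesky factor of the total scatter matrix. Then $\sum z_i=0$ and $\sum z_iz_i^T=I$. The collection $Z$ of the $z_i$ from all blocks is a maximal invariant. When $F_1=F_2$, it is independent of the pairs $(\bar x,U)$, and its law $P_0$ is the uniform law on a single $G^H$-orbit. An invariant test of size at most $\alpha$ is therefore a randomization test of level $\alpha$, after it is set to zero on rank-deficient data.

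Applying Theorem 2(i) with $\alpha\downarrow R_0$ gives

$$R\le R_0+2(2R_0^\gamma)^{1/2}\le4R_0^{\gamma/2}.$$

For the converse, let $\beta>R$. Take an invariant rule with both errors at most $\beta$ on $\Theta$, and let $\psi(Z)$ be its probability of choosing class 1. Exchanging the classes if necessary, assume $E_0\psi\le1/2$. Let $\pi$ be a finitely supported prior on $\Theta$, and let $L$ be the density of $Z$ under $\int P_{1,\theta}\,d\pi$ relative to $P_0$. Since $E_0\{(1-\psi)L\}\le\beta$,

$$P_0(L\le4\beta)\ge E_0(1-\psi)-\frac{E_0\{(1-\psi)L\}}{4\beta}\ge\frac14.\tag{C1}$$

We raise this probability to nearly one by convexity. Let $N_1=n_1+1$ and $N_2=n_2$. In each block put $s=\sum z_i$ and $Q=\sum z_iz_i^T$, summing over the first group. Let $\xi$ collect the vectors $s$ in model L, and the pairs $(s,Q)$ in model Q.

*The function $L$ is log-convex in $\xi$.* With the pairs $(\bar x,U)$ held fixed, the density of $P_{1,\theta}$ relative to the standard normal law is the exponential of an affine function of $\xi$. The function $L$ is the average of these densities over $\pi$ and over the standard normal law of $(\bar x,U)$. Hölder's inequality gives the claim.

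*The null density of $\xi$ is log-concave.* Since $Z$ is independent of $U$, this density is obtained by conditioning standard normal data on a total scatter matrix equal to $I$. The normal and Wishart densities show that each block contributes a factor proportional to

$$\det\{I-ss^T(1/N_1+1/N_2)\}^{(n-q-2)/2}$$

in model L, and to

$$\det(Q-ss^T/N_1)^{(N_1-q-2)/2}\,\det(I-Q-ss^T/N_2)^{(N_2-q-2)/2}$$

in model Q. The support is the set where the displayed matrices are positive definite. These matrices are concave functions of $\xi$ in the semidefinite order, $\log\det$ is increasing and concave, and the exponents are nonnegative by assumption. This proves the claim.

Put $\varepsilon=(4\beta)^{\lambda/2}$. We may assume $\varepsilon<1$, since $R_0\le1$. In the space of $\xi$, let $A_1=\{L\le4\beta\}$ and $A_2=\{L\le1/\varepsilon\}$. Markov's inequality gives $P_0(A_2)\ge1-\varepsilon$. By log-convexity, $L\le(4\beta)^\lambda/\varepsilon=\varepsilon$ on $\lambda A_1+(1-\lambda)A_2$. The inequality of Prékopa (1971) for log-concave densities, together with (C1), gives

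$$P_0\{\lambda A_1+(1-\lambda)A_2\}\ge P_0(A_1)^\lambda P_0(A_2)^{1-\lambda}\ge1-\varepsilon-\lambda\log4.$$

Hence $E_0\min(1,L)\le2\varepsilon+\lambda\log4$ for every $\pi$.

For a dominated family, the minimax sum of testing errors equals $\sup_\pi E_0\min(1,L)$ (Kraft, 1955). Thus $R_0\le2\varepsilon+\lambda\log4$, and we let $\beta\downarrow R$. The equivalence follows by letting first $p\to\infty$ and then $\lambda\to0$. ∎

## Appendix D

### *Proof of Theorem 4*

Constants $c,C>0$ depend only on $(n_1,n_2,q)$ and may change between occurrences. The subscript 0 refers to $F_1=F_2$. For one block, let $\Delta=\mu_1-\mu_2$, and let $e^{t_1}\ge\dots\ge e^{t_q}$ be the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. Then $B=\sum_h(b_h'+b_h'')$, where

$$b'=\tfrac14\Delta^T(\Sigma_1+\Sigma_2)^{-1}\Delta,\qquad b''=\tfrac12\sum_j\log\cosh(t_j/2)\asymp\min(|t|^2,|t|).$$

The proof has four steps.

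**Step 1: A consistent test.** Suppose that the design is feasible and that $M=(\delta/\delta_H)^{1/5}\to\infty$. Use labeling 1. In each block, let $\hat\Delta$ be the difference of the group means and $S$ the pooled within-group scatter matrix. Put

$$U=\hat\Delta^TS^{-1}\hat\Delta,\qquad Y=\min(U,\delta_H).$$

Under the null, $U$ is a multiple of a ratio $\chi_q^2/\chi_\nu^2$ of independent variables, so $P_0(U>x)\le Cx^{-\nu/2}$. The definition of $\delta_H$ then gives

$$HP_0(U>M\delta_H)\to0,\qquad HE_0Y^2\le C\delta_H^2.\tag{D1}$$

In model Q both groups have at least $q+1$ rows. Within-group contrasts provide independent vectors $z_1,\dots,z_q\sim N(0,\Sigma_1)$ and $w_1,\dots,w_q\sim N(0,\Sigma_2)$. Writing $\Lambda=\log|\det|$, put

$$V=\Lambda(z_1,\dots,z_q)-\Lambda(w_1,\dots,w_q),$$
$$W=|\Lambda(z_1,w_2,\dots,w_q)-\Lambda(w_1,\dots,w_q)|+|\Lambda(w_1,z_2,\dots,z_q)-\Lambda(z_1,\dots,z_q)|.$$

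In model L, put $V=W=0$. All these statistics are affine invariant. We need three facts.

*(a) $EV=\frac12\sum_jt_j$ and $EW-E_0W\ge cb''$, and both variances are at most $C$.*

This is trivial in model L. In model Q, take $\Sigma_2=I$ and $\Sigma_1=\mathrm{diag}(e^{t_j})$. The statements about $V$ are then immediate.

The first term of $W$ has the law of $|\xi+\frac12\log u^T\Sigma_1u|$. Here $u$ is a uniform unit vector, normal to $w_2,\dots,w_q$, and $\xi$ is the log absolute value of an independent Cauchy variable. The variance is bounded because $e^{t_1}u_1^2\le u^T\Sigma_1u\le e^{t_1}$. As $\xi$ has a positive symmetric density, $E|\xi+x|-E|\xi|\ge c\min(x^2,|x|)$. In particular, both terms of $W$ have at least their null mean.

If $t_1=\max_j|t_j|$, Jensen's inequality gives $\log u^T\Sigma_1u\ge t_1/2$ on $\{u_1^2\ge3/4\}$, which proves the bound. Otherwise the same argument applies to the second term.

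*(b) $Y$ has the law of $Y'+Y''$, where $Y'$ is distributed as $Y$ with $\Delta$ replaced by zero, $0\le Y''\le\delta_H$, and $EY''\ge c\min(b',\delta_H)$.*

Choose coordinates with $\mathrm{cov}(\hat\Delta)=I$. Then $|\Delta|^2\asymp b'$, the matrix $S$ is independent of $\hat\Delta$, and $cI\preceq S\preceq CI$ with probability at least $c$.

Given $S$, let $g_\Delta(x)$ be the probability that $\hat\Delta$ falls in the ellipsoid $\{z:z^TS^{-1}z\le x\}$. A shift cannot increase the normal probability of a symmetric convex set (Anderson, 1955), so $g_\Delta\le g_0$. This gives the coupling, with

$$EY''=E\int_0^{\delta_H}\{g_0(x)-g_\Delta(x)\}\,dx.$$

Suppose that $cI\preceq S\preceq CI$. For $x\le c$ the ellipsoid lies in the ball of radius $1/2$, where $\cosh(\Delta^Tz)\le e^{|\Delta|^2/8}$. Hence $g_\Delta(x)\le e^{-3|\Delta|^2/8}g_0(x)$, and this range contributes at least $c\min(|\Delta|^2,1)$. For $C\le x\le c|\Delta|^2$ the integrand is at least $1/2$. The two ranges together prove (b).

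*(c) There is a number $a$, not depending on $t$, with $|a|\le CE_0Y$, such that for $|t|\le1$,*

$$\Big|EY'-E_0Y-a\sum_jt_j\Big|\le C|t|^2E_0Y,\qquad E(Y')^2\le CE_0Y^2.$$

In the coordinates of (a), $Y'$ is a nonnegative function of the direction of the centered block, viewed as a vector in $\mathbb R^{nq}$. The density of that direction and its first two derivatives in $t$ are uniformly bounded for $|t|\le1$. Also, $EY'$ is symmetric in the $t_j$. Taylor's theorem proves (c).

Now reject the null if any of the following holds:

$$\sum_h(W_h-E_0W)>M\sqrt H,\qquad\Big|\sum_hV_h\Big|>M\sqrt H,$$
$$\max_hU_h>M\delta_H,\qquad\sum_h(Y_h-E_0Y)>M\delta_H.$$

By (D1) and Chebyshev's inequality, the size tends to zero. We show that the power tends to one uniformly on $\Theta(\delta)$.

If $\sum_hb_h''$ or $|\sum_{h,j}t_{hj}|$ exceeds $M^2\sqrt H$, this follows from (a). If some $b_h'>M^2\delta_H$, it follows from $b_h'/U_h=O_P(1)$, which is clear in the coordinates of (b).

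In the remaining case, $\sum_hb_h'\ge\delta/2$ for large $H$, and so $\sum_h\min(b_h',\delta_H)\ge M^3\delta_H/2$. Since $\mathrm{var}(Y'')\le\delta_HEY''$, fact (b) shows that $\sum_hY_h''\ge cM^3\delta_H$ with probability tending to one.

To bound $\sum_hY_h'$ from below, discard the blocks with $|t_h|>1$. Their number and their total $|t_h|$ are at most $CM^2\sqrt H$. By (c) and (D1), the remaining sum has variance at most $C\delta_H^2$ and mean at least

$$HE_0Y-CM^2\sqrt H\,E_0Y\ge HE_0Y-CM^2\delta_H.$$

The fourth condition therefore holds with probability tending to one.

As in Appendix C, this invariant test is a randomization test. Theorem 2(i) gives $R\to0$ for every feasible design, except in model Q with $n_1=q=1$.

**Step 2: A single minority sample.** Let $n_1=q=1$ in model Q. The group $G_2$ is then the same as in model L. Let $\sigma$ exchange $y$ with the single training sample $x$ of class 1, and let $\Pi'$ average over $\sigma G_2\sigma$ in each feature. The groups $G_2$ and $\sigma G_2\sigma$ are stabilizers of unit vectors with inner product $-1/n$. By the remark in the proof of Lemma 1, (A1) holds with $\Pi'$ in place of $\Pi_1$ and with the $\gamma$ of model L.

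Apply this to $T=\Pi'\varphi/\alpha$, where $\varphi$ is the test of Step 1 and $\alpha\to0$ is its level. Put

$$Z_1=e^D,\qquad Z_2=T^\gamma e^{-D}/2,\qquad Z_3=\varphi/\Pi'\varphi\quad(0/0=0).$$

Each of $Z_1$, $Z_2\circ\sigma$ and $Z_3\circ\sigma$ has mean at most one under every $P_{2,\theta}$. Let $A$ be the event that one of them is at least $(2\alpha^\gamma)^{-1/3}$. Then $P_{2,\theta}(A)\to0$ uniformly in $\theta$.

Almost surely $Z_1Z_2Z_3\ge\varphi/(2\alpha^\gamma)$, so $\varphi(X)=1$ implies $X\in A$ or $\sigma X\in A$. Since $P_{1,\theta}$ is $\sigma$-invariant, $P_{1,\theta}(A)\ge1/2-o(1)$ on $\Theta(\delta)$.

To raise this probability, fix $J$ and assign each feature independently and uniformly to one of $J$ subsets. For subset $j$, replace all other features by fresh standard normal noise, and form the event $A_j$ as above with $\delta/(2J)$ in place of $\delta$. Given the assignment, these events are independent. If every feature has $b'+b''\le\delta/J^3$, Chebyshev's inequality shows that all subsets have signal at least $\delta/(2J)$, except with probability at most $4/J$. In that case

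$$P_{1,\theta}(\text{no }A_j\text{ occurs})\le4/J+2^{-J}+o(1).$$

It remains to handle a single strong feature. For each feature let $d_1=|y-x|$, let $d_2$ be the standard deviation of the class 2 training values, and let $d_0=|y-\bar x_2|$, where $\bar x_2$ is their mean. Put $\eta=(M\delta_H)^{-1/2}$. Let $A_0$ be the event that some feature has

$$\max(d_1,d_2)\le\eta d_0\quad\text{or}\quad\min(d_1,d_2)\le H^{-2}d_0.$$

Under $P_{2,\theta}$, standardize class 2 and condition on $x$ and $y-\bar x_2$. Then $y$ is normal with a fixed positive variance and is independent of $d_2$, and $P(d_2\le z)\le Cz^{n-2}$. Since $\nu=n-1$,

$$P_{2,\theta}(A_0)\le CH(\eta^\nu+H^{-2})\to0.$$

Under $P_{1,\theta}$, write $\sigma_k^2$ for the variance of the feature in class $k$. Then $d_k=O_P(\sigma_k)$ and $(|\Delta|+\sigma_1+\sigma_2)/d_0=O_P(1)$, uniformly in $\theta$. Hence

$$\max(d_1,d_2)/d_0=O_P\{(b')^{-1/2}\},\qquad\min(d_1,d_2)/d_0=O_P(e^{-2b''}).$$

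If some feature has $b'+b''>\delta/J^3$, it follows that $P_{1,\theta}(A_0)\to1$.

Choose class 1 exactly when one of $A_0,\dots,A_J$ occurs. Then $\limsup R\le4/J+2^{-J}$ for every $J$, so $R\to0$.

**Step 3: Weak signals, and infeasible designs in model L.** We use the chi-square method of Ingster and Suslina (2003). It suffices to treat model L, which is contained in model Q, and by the Hunt–Stein theorem it suffices to treat invariant rules.

Take identity covariances. In each block, give the last feature a mean difference $\pm a$ with a fair random sign, and give the others none. Then $b'=a^2/8$. Given the first $q-1$ columns, an invariant rule sees the last column only through the direction of its residual after regression on those columns and a constant. The residual space has dimension $\max(\nu+1,0)$, and the residual is $N(\pm av,I)$ with $|v|\le C$ under either labeling.

If $\nu\le0$, the direction is absent or is a fair sign, whatever the value of $a$. Hence $R=1$.

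If $\nu\ge1$ and $a\ge1$, the density $L_a$ of the direction relative to the null satisfies

$$L_a\le C\int_0^\infty x^\nu e^{-(x-a|v|)^2/2}\,dx\le Ca^\nu.$$

Since $E_0L_a=1$, we have $E_0(L_aL_{a'})\le C\min(a,a')^\nu$.

Independently in each block, take $a=2^j$ with probability $\pi_j$, $j\ge0$, and $a=0$ otherwise. Note that $2^{\nu\min(j,k)}=2^{\nu(j+k)/2}2^{-\nu|j-k|/2}$. Under either labeling, the chi-square divergence of the reduced data from the null is therefore at most

$$\exp\Big(CH\sum_j\pi_j^22^{j\nu}\Big)-1.\tag{D2}$$

Fix a small $\eta>0$ and choose the nonzero weights as follows.

* If $\nu\ge5$, take $\pi_0=\eta H^{-1/2}$.
* If $\nu=4$, take $\pi_j=\eta4^{-j}(HJ)^{-1/2}$ for $0\le j<J=\lfloor(\log_4H)/4\rfloor$.
* If $\nu\le3$, take $\pi_j=1/(\eta H)$ for one $j$ with $2^{j\nu}\asymp\eta^3H$.

In each case (D2) is at most $C\eta$. In the first two cases, $EB\asymp\eta\delta_H$ and $\mathrm{var}(B)\le H^{1/4}EB$. In the third, some block has $b'\ge c\eta^{6/\nu}\delta_H$ with probability at least $1-e^{-1/\eta}$.

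If $\delta/\delta_H\to0$, the prior therefore gives $\Theta(\delta)$ probability at least $1-\eta$ for large $H$. The laws of the reduced data under the two labelings are within $C\sqrt\eta$ in total variation. Hence $\liminf R\ge1-C\sqrt\eta$, and $\eta$ is arbitrary.

**Step 4: Infeasible designs in model Q.** Under each labeling, one of the two groups now has $k\le q$ rows. Fix a labeling. Let all distributions be $N(0,I)$, except that in one uniformly chosen block the class of this small group has distribution

$$N\{\xi u,\ I-(1-\varepsilon^2)uu^T\}.$$

Here $u$ is a uniform unit vector and $\xi$ is an independent standard normal variable. Choose $0<\varepsilon\le1/2$ so small that $b''\ge\delta$.

Transform the $k$ rows orthogonally into $z_0=\sqrt k\,\bar x$ and a $(k-1)\times q$ matrix $Z$ of contrasts. Let $s(Z)$ be the least singular value of $Z$. The mixture density relative to the standard normal law satisfies

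$$L_\varepsilon\le e^{|z_0|^2/2}\,E_u\Big[\varepsilon^{-(k-1)}\exp\{-|Zu|^2(\varepsilon^{-2}-1)/2\}\Big]\le Ce^{|z_0|^2/2}s(Z)^{-(k-1)},$$

where the factors involving $Z$ are omitted if $k=1$. The second inequality uses $P_u(|Zu|\le x)\le C\{x/s(Z)\}^{k-1}$.

Under the mixture, $z_0$ is tight uniformly in $\varepsilon$. Also $s(Z)\ge s\{Z(I-uu^T)\}$. The right side has a law free of $\varepsilon$, and it is almost surely positive because $k-1\le q-1$. Thus $L_\varepsilon$ is uniformly tight under its own law, which means that the family $\{L_\varepsilon\}$ is uniformly integrable under the null.

The likelihood ratio of the full data is the average of $H$ independent copies of $L_\varepsilon$. It therefore tends to one in $L^1$, uniformly in $\varepsilon$. For each labeling we have thus found a prior on $\Theta(\delta)$ under which the law of $X$ approaches the same standard normal law in total variation. Hence $R\to1$. ∎
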